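\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title[Periods of discretized almost periodic orbits]
{Limit laws for the periods of discretized almost periodic orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the eventually periodic approximations of mesh $2/K$ introduced by Nakayama and Yoneda, for an autoregressive orbit with $r$ generic frequencies and a random choice of next values. The period has order $K^{2/3}$ for $r=1$, $K\sqrt{\log K}$ for $r=2$, and $K^{r/2}$ for $r\ge3$. For $r\ge2$ it obeys the limit law of a random mapping, although the orbit is not chaotic. For $r=1$ it is governed by the first self-intersection of a Brownian graph wound on a flat torus.
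\end{abstract}

\maketitle

\section{Introduction}

In this paper we ask what the period of a discretized orbit remembers about the orbit. Does it show that the orbit was almost periodic, and how many frequencies it had? We find that the size of the period determines the number of frequencies. Its distribution, however, is already that of a random mapping when there are two of them.

We begin with the construction of Nakayama and Yoneda \cite{NY}. Given an orbit $y:\Z_{\ge0}\to[-1,1]^d$, let $\bar y_K(t)$ be the point of $\{2k/K-1:0\le k\le K\}^d$ nearest to $y(t)$. For each pattern, that is, each value of $\bar y_K$, choose a time $t$ at which it occurs and call $\bar y_K(t+1)$ its next value. Following next values from $\bar y_K(0)$ gives an eventually periodic function $y_K^*$. Let $T_K\ge0$ be its least preperiod and $L_K$ its least period.

By \cite[Theorem 3]{NY}, bounded autoregressive orbits tend to almost periodic ones. We consider such limits. Fix $r\ge1$, $d\ge2r$ and $A_1,\dots,A_r>0$ with $\sum A_i\le1$. For $\alpha\in\R^r$ and $\theta\in\T^r=\R^r/\Z^r$ put
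\begin{gather*}
Z(\theta)=\sum_{i=1}^rA_i\cos2\pi\theta_i,\qquad z(t)=Z(\theta+t\alpha),\\
y(t)=(z(t),z(t-1),\dots,z(t-d+1))^T.
\end{gather*}
Then $z$ solves the autoregressive model with characteristic polynomial $\mu^{d-2r}\prod_i(\mu^2-2\mu\cos2\pi\alpha_i+1)$. Truncating the output of this model to $[-1,1]$ gives a Lipschitz self-map of $[-1,1]^d$ which generates $y$.

The choice of times is left free in \cite{NY}, and we make it at random. Independently for each pattern, the next value is drawn according to the limiting frequencies of the patterns which follow it in $\bar y_K$. The phase $\theta$ is uniform on $\T^r$, while $\alpha$ is fixed.

For one frequency the limit is the following object.

\begin{definition}
Let $\Lambda\subset\R^2$ be a lattice of covolume one and $\beta$ a standard Brownian motion. Let $t_\Lambda$ be the first time at which the curve $t\mapsto(t,\beta_t)\in\R^2/\Lambda$, $t\ge0$, returns to a point visited at an earlier time $s_\Lambda$. We denote by $\mu_\Lambda$ the law of $(s_\Lambda,t_\Lambda-s_\Lambda)$.
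\end{definition}

For $a>0$ we use the lattices of covolume one
\[
\Lambda(a)=\{(q/a,\ a^{1/r}(k-q\alpha)):q\in\Z,\ k\in\Z^r\}\subset\R^{r+1}.
\]

\begin{theorem}\label{one}
Let $r=1$. For almost every $\alpha$ there is $\sigma\in(0,\infty)$ such that, with $a_K=(K/\sigma)^{2/3}$, the law $\mu_K$ of $(T_K,L_K)/a_K$ has the following properties.
\begin{enumerate}
\item If $K_j\to\infty$ and $\Lambda(a_{K_j})\to\Lambda$, then $\mu_{K_j}\to\mu_\Lambda$ weakly.
\item $L_K/a_K$ has no limit law as $K\to\infty$. Nevertheless
\[
\frac1{\log N}\sum_{K\le N}\frac{\mu_K}{K}\longrightarrow\int\mu_\Lambda\,d\Lambda\qquad(N\to\infty),
\]
where $d\Lambda$ is the invariant probability measure on $SL_2(\R)/SL_2(\Z)$. This limit is independent of $\alpha$, $A_1$ and $d$.
\end{enumerate}
\end{theorem}

With more frequencies the arithmetic of $\alpha$ disappears from the limit.

\begin{theorem}\label{many}
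Let $r\ge2$. For almost every $\alpha$ there are $a_K>0$ such that $(T_K,L_K)/a_K$ converges in law to the density
\begin{equation}\label{ray}
e^{-(x_1+x_2)^2/2}\qquad(x_1,x_2>0),
\end{equation}
and $\EE T_K\sim\EE L_K\sim\sqrt{\pi/8}\,a_K$. More precisely:
\begin{enumerate}
\item If $r\ge3$, this holds as $K\to\infty$, with $a_K=\kappa K^{r/2}$ for some $\kappa\in(0,\infty)$.
\item If $r=2$, it holds as $K\to\infty$ in a set of logarithmic density one, and $a_K/(K\sqrt{\log K})$ lies between two positive constants.
\end{enumerate}
\end{theorem}

In particular, for these models with $r\ge2$ we obtain the growth of the average period asked for in \cite[Remark 2]{NY}. The exponent does not involve $d$.

The law \eqref{ray} is that of a uniform random mapping on $a_K^2$ points \cite{H}, which is the usual heuristic model for rounded chaotic maps \cite{GOY}. The closest earlier result known to us is due to Hammond and Kenyon \cite{HK}. They found cycles of typical length $n^{4/3}$ for random up-or-right maps of $\Z_n\times\Z_m$. For coprime $m,n$ these are rotations of $\Z_{mn}$ with independent, identically distributed rounding errors, so the exponent $2/3$ in that homogeneous setting is theirs. Here the cells are irregular and arbitrarily small, and the errors are neither independent nor martingale differences. We know of no earlier form of the limit laws above for almost periodic orbits, nor of the logarithm at $r=2$. For deterministic rounding of circle maps see \cite{Mi}. Birthday estimates for Markov chains such as \cite{KMPT} rely on fast mixing, whereas our chain spreads diffusively and, for $r\le3$, repeats long before it mixes.

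The proof of Theorem \ref{one} adapts the dual walk and the weighted $L^2$ estimate of Biskup \cite{B} to a sequence of deterministic environments. The proof of Theorem \ref{many} replaces mixing by Chatterjee's spectral gap for nonreversible chains \cite{Ch}, which he computed for translation invariant walks on tori. It also uses the heat kernel methods of Nash, Davies and Grigor'yan \cite{N,D,G}.

\begin{remark}
The choice of times matters. If one always takes the first occurrence, then $y_K^*$ follows $\bar y_K$ until a pattern repeats. Hence $\operatorname{dist}(L_K\alpha,\Z^r)=O(1/K)$. As there are $O(K^r)$ patterns, this gives $L_K=K^{r+o(1)}$ for almost every $\alpha$.
\end{remark}

\section{Proof of theorems}

Throughout, $K$ is large, and $c,C,D$ are positive constants depending only on $\alpha$, $d$ and the $A_i$. We assume that the numbers $\lambda_i=\exp(2\pi\sqrt{-1}\,\alpha_i)$ are algebraically independent. We also assume:
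\begin{itemize}
\item[(E)] as $N\to\infty$, the lattices $\Lambda(a)$, $1\le a\le N$, weighted by $da/a$, become equidistributed in $SL_{r+1}(\R)/SL_{r+1}(\Z)$.
\end{itemize}
Both hold for almost every $\alpha$. For (E) this is the standard consequence of Birkhoff's theorem and the ergodicity of the diagonal flow \cite{Mo}, since $\alpha$ parametrizes an unstable leaf.

First we reduce both theorems to a Markov chain. Put $\T_K=\R^r/K\Z^r$, $V=K^r$, $v=\nabla Z/2$ and
\[
\phi_j(x)=\tfrac K2\bigl(Z(x/K+j\alpha)+1\bigr)+\tfrac12\qquad(j\in\Z).
\]
Then $\nabla\phi_j(x)=v(x/K+j\alpha)$, and the second derivatives of $\phi_j$ are $O(1/K)$. The pattern at phase $x/K$ is given by $(\lfloor\phi_j(x)\rfloor)_{-d<j\le0}$. We call its level sets of positive volume \emph{cells}. The map $\theta\mapsto(Z(\theta+j\alpha))_{-d<j\le0}$ is an embedding, by the Vandermonde determinant of the $2r$ numbers $\lambda_i^{\pm1}$. Hence cells have diameter at most $D$. Also a unit ball meets at most $C$ cells. We lift the cells periodically to $\R^r$ when convenient.

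Let $X_0$ be uniform on $\T_K$. Given the past, let $Y_t$ be uniform in the cell $\xi_t$ of $X_t$, and let $X_{t+1}=Y_t+K\alpha$. This process is stationary on $\T_K$, and we extend it to $t\in\Z$. By Weyl's theorem the transition probabilities of $\xi_t$ are the frequencies used to define $y_K^*$. No next value is used twice before the first repetition. Therefore \emph{$(T_K,T_K+L_K)$ has the law of the pair $0\le s<t$ with $\xi_s=\xi_t$ and $t$ minimal.}

Let $\Pi$ be the orthogonal projection which averages over cells, and let $Uf(x)=f(x+K\alpha)$. The transition operator is $P=\Pi U$, and the density of $Y_t$ evolves by $\check P=\Pi U^{-1}$. Reversing time exchanges $X$ with $Y$ and $P$ with $\check P$. We write $\|\cdot\|$ for the $L^2$ norm with respect to Lebesgue measure.

The cells near $x$ are described by
\[
\omega^K(x)=\bigl(x/K,(\phi_j(x)\bmod1)_{j\in\Z}\bigr)\in\Omega:=\T^r\times\T^{\Z}.
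\]
Indeed, if $\omega^K(x_K)\to\omega=(\theta,(\omega_j))$, then locally in $C^1$ and modulo $1$,
\begin{equation}\label{local}
\phi_j(x_K+x)\to\omega_j+v(\theta+j\alpha)\cdot x.
\end{equation}
We call $\omega$ \emph{regular} if $v(\theta+j\alpha)\ne0$ for all $j$.

\begin{lemma}\label{haar}
The law of $\omega^K(X_0)$ tends to the Haar measure $\mathbf m$ of $\Omega$.
\end{lemma}

\begin{proof}
Consider the character with coefficients $k\in\Z^r$ and $(h_j)$, and put $Q_h(\lambda)=\sum h_j\lambda^j$. Its mean has modulus
$\prod_i|J_{k_i}(\pi KA_i|Q_h(\lambda_i)|)|$, where $J_k$ is the Bessel function. This vanishes if $h=0\ne k$. It tends to zero if $h\ne0$, because $Q_h(\lambda_i)\ne0$.
\end{proof}

\vspace{0.3cm}
\noindent{\it Proof of Theorem \ref{one}.}
Let $\Gamma\subset\R$ be the set where some $\phi_j$, $-d<j\le0$, is an integer. A unit interval contains $O(1)$ points of $\Gamma$. Apart from $O(1)$ cells near the critical points of these $\phi_j$, each cell is a gap of $\Gamma$. The exceptional cells are visited within $O(K^{2/3})$ steps with probability $o(1)$. So we may take the cells to be the gaps $[\gamma_-,\gamma_+)$. Sums over $\gamma\in\Gamma$ and norms are taken over one period.

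Our main task is an invariance principle for $W_t=X_t-X_0-tK\alpha\in\R$. Let $n=n_K\to\infty$ with $n=O(K^{2/3})$.

\smallskip
\noindent{\it Step 1: a dual martingale.}
The \emph{random rounding} of $x\in[\gamma_-,\gamma_+)$ to $\Gamma$ is the random element of $\{\gamma_-,\gamma_+\}$ with mean $x$. Let $B_{t+1}$ be the random rounding of $B_t-K\alpha$. Averaging an indicator over a gap gives $P1_{[x',\infty)}=\EE_{x'}1_{[B_1,\infty)}$. By iteration,
\begin{equation}\label{dual}
\PP(X_t\ge x'\mid X_0=x)=\PP(B_t\le x\mid B_0=x').
\end{equation}
Moreover $M_t=B_t-B_0+tK\alpha$ is a martingale with steps at most $D$. It hardly moves where several translates of $\Gamma$ nearly coincide, and we must show that it is not trapped there.

\smallskip
\noindent{\it Step 2: counting traps.}
For $\gamma\in\Gamma$ put $\delta(\gamma)=\max_{i=1,2}\operatorname{dist}(\gamma-idK\alpha,\Gamma)$. We claim that, for almost every $\alpha$,
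\begin{equation}\label{traps}
\#\{\gamma:\delta(\gamma)\le\epsilon\}\le CK\epsilon^2\qquad(\epsilon\ge K^{-1/5}).
\end{equation}
We may assume $\epsilon$ small. If $\delta(\gamma)\le\epsilon$, there are $0\ge j_0>j_1>j_2>-3d$ such that $\phi_{j_0},\phi_{j_1},\phi_{j_2}$ are within $C\epsilon$ of integers on $[\gamma-\epsilon,\gamma+\epsilon]$. Fix such a triple and put $Q_h=\sum_{i=0}^2h_i\lambda_1^{j_i}$. Majorize the three conditions by Fej\'er kernels of degree $H\asymp1/\epsilon$, and use $|J_0(x)|\le Cx^{-1/2}$. The set where they all hold then has measure at most
\begin{equation}\label{fejer}
CK\epsilon^3\Bigl(1+K^{-1/2}\sum_{0<|h|_\infty\le H}|Q_h|^{-1/2}\Bigr).
\end{equation}

For almost every $\alpha$ we have $|Q_h|\ge c|h|^{-2}$ for all $h\ne0$. This is clear if $h_1=h_2=0$. Otherwise take the imaginary part of $\lambda_1^{-j_0}Q_h$. The ratio
\[
\sin2\pi(j_2-j_0)\alpha\,/\sin2\pi(j_1-j_0)\alpha
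\]
is a nonconstant analytic function off its poles, so its value has irrationality exponent $2$ for almost every $\alpha$, which gives the bound.

For fixed $h_2$, the $Q_h$ are distinct points of a translate of a fixed planar lattice, and have modulus at most $3H$. Those with $|Q_h|\ge1$ contribute $O(H^{3/2})$ to the sum, and the $O(1)$ others contribute $O(H)$. Thus the bracket in \eqref{fejer} is $O(1+K^{-1/2}H^{5/2})=O(1)$. The intervals $[\gamma-\epsilon,\gamma+\epsilon]$ have bounded overlap, so \eqref{traps} follows.

\smallskip
\noindent{\it Step 3: the dual walk does not concentrate.}
Let $B_0$ be uniform on $\T_K$. Put $w_t(\gamma)=K\,\PP(B_t=\gamma\bmod K)$, and let $\nu_K=(nK)^{-1}\sum_{t=1}^nw_t$, a probability measure on $\Gamma/K\Z$. We show that
\begin{equation}\label{ac}
\nu_K(G)\le C(\#G/K)^{1/6}+CK^{-1/15}\qquad(G\subset\Gamma/K\Z).
\end{equation}
Put $\psi_t(x)=\EE(X_t\mid X_0=x)-tK\alpha$. By \eqref{dual}, for $t\ge1$ this is a nondecreasing step function with jump $w_t(\gamma)$ at $\gamma$. The functions $\chi_t(x)=\psi_t(x)-x$ and $f_t=U\chi_{t-1}-\chi_t$ are periodic. They satisfy $\chi_0=0$, $\Pi f_t=0$ and $|\chi_t-\Pi\chi_t|\le D$. Hence
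\[
\|\chi_{t-1}\|^2=\|\chi_t+f_t\|^2\ge\|\chi_t\|^2+\|f_t\|^2-2D\sqrt K\|f_t\|.
\]
Summation and the Cauchy--Schwarz inequality give $\sum_{t\le N}\|f_t\|^2\le4D^2KN$ for every $N$.

Let $j\in\{d,2d\}$ satisfy $\operatorname{dist}(\gamma-jK\alpha,\Gamma)=\delta(\gamma)$. On the interval of radius $\delta(\gamma)$ about $\gamma-jK\alpha$, the function $\psi_{t+j}$ is constant, while the monotone function $U^j\psi_t$ jumps by $w_t(\gamma)$ at the centre. So the integral of $|U^j\chi_t-\chi_{t+j}|^2$ over this interval is at least $\delta(\gamma)w_t(\gamma)^2/2$. These intervals have bounded overlap, and $\|U^j\chi_t-\chi_{t+j}\|\le\sum_{i=1}^j\|f_{t+i}\|$. Therefore
\[
\sum_\gamma\delta(\gamma)\nu_K(\gamma)^2\le\frac1{nK^2}\sum_{t=1}^n\sum_\gamma\delta(\gamma)w_t(\gamma)^2\le\frac CK.
\]
By \eqref{traps}, the sum of $\delta(\gamma)^{-3/2}$ over the points with $\delta(\gamma)>K^{-1/5}$ is $O(K)$. H\"older's inequality with exponents $2,3,6$ now bounds the mass of those points of $G$ by $C(\#G/K)^{1/6}$. There are $O(K^{3/5})$ other points. Azuma's inequality for $M_t$, integrated over $B_0$, gives $w_t(\gamma)\le C\sqrt t\le CK^{1/3}$. Their total mass is thus $O(K^{-1/15})$, which proves \eqref{ac}.

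\smallskip
\noindent{\it Step 4: the variance.}
On $\Omega$ define commuting shifts
\[
\vartheta\omega=(\theta+\alpha,(\omega_{j+1})_j),\qquad
\tau_x\omega=(\theta,(\omega_j+v(\theta+j\alpha)x)_j).
\]
The map $\vartheta$ is the product of an irrational rotation and a Bernoulli shift, so it is ergodic for $\mathbf m$. For regular $\omega$, let $\Gamma(\omega)$ be the set of $x$ such that $\omega_j+v(\theta+j\alpha)x\in\Z$ for some $-d<j\le0$. Under $\PP_\omega$, let $M_0=0$ and let $M_t$ be the random rounding of $M_{t-1}$ to $\Gamma(\vartheta^{-t}\omega)$. Random rounding is weakly continuous in the point and the set. So by \eqref{local}, if $\omega^K(x_K)\to\omega$, the martingale of Step 1 with $B_0=x_K$ converges to this one over any fixed number of steps.

Pass to a subsequence along which the image of $\nu_K$ under $\omega^K$ has a limit $\nu$. For continuous $0\le f\le1$ on $\Omega$, apply \eqref{ac} to the superlevel sets of $\gamma\mapsto\int_0^1f(\omega^K(\gamma+x))\,dx$. Lemma \ref{haar} and Jensen's inequality give
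\[
\int\!\!\int_0^1f(\tau_x\omega)\,dx\,d\nu\le C\Bigl(\int f\,d\mathbf m\Bigr)^{1/6}.
\]
Hence \emph{every $\tau$-invariant $\mathbf m$-null Borel set is $\nu$-null}. In particular $\nu$ is carried by regular points. Since $\nu_K$ is invariant for $B_t$ up to an error $2/n$, the measure $\nu$ is stationary for the Markov chain $\tau_{M_t}\vartheta^{-t}\omega$.

Put $s_m(\omega)=\EE_\omega M_m^2/m$. Two walks in the same $\omega$, started at $0$ and $x>0$, can be coupled monotonically. Their difference $\Delta_m\ge0$ satisfies $\EE\Delta_m=x$ and $\EE\Delta_m^4=O(m^2)$, so $\EE\Delta_m^2=O(m^{2/3})$. It follows that $s_m(\tau_x\omega)-s_m(\omega)\to0$. Thus $\limsup s_m$ is $\tau$-invariant, and conditioning on the first step shows that it is also $\vartheta$-invariant. It therefore equals a constant $\sigma^2$ almost everywhere for $\mathbf m$, and hence for $\nu$. This constant does not depend on $n_K$ or on the subsequence.

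Since $s_m(\omega)=m^{-1}\sum_{t<m}\EE_\omega s_1(\tau_{M_t}\vartheta^{-t}\omega)$, the ergodic theorem gives
\begin{equation}\label{var}
s_m\to\sigma^2\ \text{ in }L^1(\nu),\qquad\int s_m\,d\nu=\sigma^2\ \text{ for all }m.
\end{equation}
If $s_{d+1}(\omega)=0$, then $\Gamma(\vartheta^{-1}\omega)$ meets $\Gamma(\vartheta^{-d-1}\omega)$. The latter condition is $\tau$-invariant. It is $\mathbf m$-null, because the two sets use disjoint coordinates $\omega_j$. Hence $\sigma>0$.

\smallskip
\noindent{\it Step 5: the invariance principle.}
Let $s_m^K(x)=\EE(M_m^2\mid B_0=x)/m$. The predictable quadratic variation is $\langle M\rangle_n=\sum_{t<n}s_1^K(B_t)$. If $R$ is the transition operator of $B_t$, then $s_m^K=m^{-1}\sum_{i<m}R^is_1^K$, so $s_1^K-s_m^K=(I-R)f$ with $|f|\le Cm$. Replacing $s_1^K$ by $s_m^K$ therefore changes the sum by $O(m\sqrt n)$ in $L^2$. Thus
\[
\limsup_K\EE\bigl|\langle M\rangle_n/n-\sigma^2\bigr|\le\int|s_m-\sigma^2|\,d\nu
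\]
along our subsequence. By \eqref{var}, and since every subsequence has such a further subsequence, $\langle M\rangle_n/n\to\sigma^2$ in $L^1$.

The martingale central limit theorem shows that the conditional law of $M_n/\sqrt n$ given $B_0$ tends in probability to $N(0,\sigma^2)$. Apply \eqref{dual} with $x'=x+nK\alpha+u\sqrt n$, for fixed $u\in\R$. It gives the same statement for $W_n/\sqrt n$ given $X_0$. By stationarity and the Markov property, the finite-dimensional laws of
\begin{equation}\label{donsker}
t\mapsto W_{\lfloor a_Kt\rfloor}/(\sigma\sqrt{a_K})
\end{equation}
tend to those of $\beta$. If $c_t$ is the midpoint of $\xi_t$, then $W_{t+1}-W_t=(Y_t-c_t)+(c_t-X_t)$. These are bounded martingale differences for forward and backward time respectively, as in the Lyons--Zheng decomposition. So $\EE|W_t-W_s|^4\le C|t-s|^2$, and \eqref{donsker} converges in law to $\beta$, locally uniformly.

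\smallskip
\noindent{\it Step 6: the first repetition.}
Fix $(l,x)\in\Lambda$ with $l>0$. Almost surely the function $t\mapsto\beta_t-\beta_{t-l}-x$ on $[l,\infty)$ is nonzero at $l$ and has a zero. It also takes both signs near each of its zeros. Indeed, on $(t_0,t_0+l/2)$ it is the sum of the Gaussian variable $\beta_{t_0}-\beta_{t_0-l/2}$ and an independent continuous function, and the latter has only countably many local extreme values.

Only finitely many lattice vectors matter in bounded time, so $t_\Lambda\in(0,\infty)$ is well defined. The time $s_\Lambda$ is unique, since two such times would give an earlier self-intersection. The changes of sign also show that $\Lambda\mapsto\mu_\Lambda$ is continuous.

Now let $\Lambda(a_K)\to\Lambda$ along a subsequence, and couple so that \eqref{donsker} converges almost surely. As $K=\sigma a_K^{3/2}$,
\[
\frac{X_t-X_{t-q}-Kk}{\sigma\sqrt{a_K}}=\frac{W_t-W_{t-q}}{\sigma\sqrt{a_K}}-a_K(k-q\alpha).
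\]
Choose $(q,k)$ so that the corresponding vectors of $\Lambda(a_K)$ tend to the one which realizes $t_\Lambda$. Then the left side changes sign at a time $(t_\Lambda+o(1))a_K$. Two points of $\R$ in different gaps keep their order after one step, so a change of sign forces a repeated cell. Hence $\limsup(T_K+L_K)/a_K\le t_\Lambda$.

Conversely, by the same identity, any limit point $(s,l)$ of $(T_K,L_K)/a_K$ satisfies $(l,\beta_{s+l}-\beta_s)\in\Lambda\setminus\{0\}$. Thus $l>0$ and $s+l\le t_\Lambda$, which forces $(s,l)=(s_\Lambda,t_\Lambda-s_\Lambda)$. This proves (1).

The logarithmic average in (2) follows from (1), the continuity of $\mu_\Lambda$, and (E). By (E), every lattice is a limit point of $\Lambda(a_K)$. The second marginal of $\mu_\Lambda$ is carried by the positive first coordinates of $\Lambda$, and these sets are disjoint for suitable pairs of lattices. So $L_K/a_K$ has no limit law.
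\qed

\vspace{0.5cm}
\noindent{\it Proof of Theorem \ref{many}.}
Put $b=\sqrt V$ if $r\ge3$ and $b=\sqrt{V\log K}$ if $r=2$. We cut the chain into nearly independent blocks of length $\epsilon b$ and show that their intersections are nearly Poisson. The first lemma says that there are no traps when $r\ge2$, because the walls of the cells cross their translates. Write
\[
\mathcal D(f)=\iint_{|x-x'|\le1}|f(x)-f(x')|^2\,dx\,dx'.
\]

\begin{lemma}\label{poincare}
There is $J$, independent of $K$, such that for either sign and all $f$ in $L^2(\R^r)$ or $L^2(\T_K)$,
\[
\mathcal D(f)\le C\sum_{j=1}^J\|(I-\Pi)U^{\pm j}f\|^2.
\]
\end{lemma}

\begin{proof}
For distinct $j_1,\dots,j_r$, the determinant of the vectors $v(\theta+j_l\alpha)$ is a trigonometric polynomial in $\theta$. Its coefficient at frequency $(1,\dots,1)$ is a nonzero multiple of $\det(\lambda_i^{j_l})\ne0$. So there is a closed ball $O\subset\T^r$ on which any $r$ of the vectors $v(\theta+j\alpha)$, $-2d<j\le0$, are uniformly independent.

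Let $x_0/K\in O$, and let $B$ be a ball about $x_0$ of large fixed radius. It meets $O(1)$ walls $\{\phi_j=\text{integer}\}$, $-2d<j\le0$. Those with $j>-d$ bound the cells of $\Pi$, and the others bound the cells of $\Pi'=U^{-d}\Pi U^d$. In a ball of radius $\rho$, each wall lies within $O(\rho^2/K)$ of a hyperplane. Put
\[
\mathcal E=\|f-\Pi f\|_{L^2(B)}+\|f-\Pi'f\|_{L^2(B)}.
\]
Call a ball $Q\subset B$ \emph{good} if it lies in a cell of $\Pi$ or of $\Pi'$. The mean $f_Q$ then satisfies $\|f-f_Q\|_{L^2(Q)}\le\mathcal E$. By a volume count, any ball of radius $\rho$ in $B$ contains a good ball of radius $c\rho$. We need two further facts.

(a) \emph{A cell $S\subset\frac12B$ of diameter $\delta$ contains a ball of radius $c\delta$.} Take $x,x'\in S$ with $|x-x'|\ge\delta/2$. At their midpoint, $\phi_j$ equals $(\phi_j(x)+\phi_j(x'))/2+O(\delta^2/K)$. By uniform independence, for all but at most $r-1$ indices $-d<j\le0$ this value lies at depth at least $c_1\delta$ in the unit interval prescribed by $S$. The remaining gradients are independent. So a displacement of length $c_2\delta$, with $c_2$ much smaller than $c_1$, brings the remaining values to depth $c_3\delta$ as well.

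(b) \emph{If good balls $Q,Q'$ of radii at least $c\rho$ lie in a ball of radius $\rho$ inside $\frac12B$, then $|f_Q-f_{Q'}|\le C\rho^{-r/2}\mathcal E$.} Fix a small $\eta>0$. By transversality, the points within $\eta\rho$ of walls of both families lie within $C\eta\rho$ of $O(1)$ affine subspaces of codimension two. A segment with independent uniform endpoints in $\frac12Q$ and $\frac12Q'$ meets this set with probability tending to zero with $\eta$, uniformly in the subspaces. Take a segment which avoids it. The balls of radius $\eta\rho$ centred on it are good, and $O(1/\eta)$ of them, with substantial overlaps, join $Q$ to $Q'$. Comparing successive means gives (b).

Fix a good ball $Q_0$ of radius $c$ in $B(x_0,2)$. Let $S$ be a cell of diameter $\delta$ meeting $B(x_0,2)$. Start from the ball in (a) and apply (b) at the scales $\delta,2\delta,4\delta,\dots$ about $S$, ending at $Q_0$. Summing a geometric series gives $|\Pi f-f_{Q_0}|\le C\delta^{-r/2}\mathcal E$ on $S$. Since $|S|\le C\delta^r$ and there are $O(1)$ such cells,
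\[
\|f-f_{Q_0}\|_{L^2(B(x_0,2))}\le C\mathcal E.
\]
By minimality of the rotation there is $J$ such that every $x$ has $x/K-j\alpha\in O$ for some $1\le j\le J-d$. Apply the last inequality to $U^jf$ at $x_0=x-jK\alpha$, square it, and integrate in $x$. This gives the plus sign. The minus sign follows on replacing $f$ by $U^{-J-1}f$.
\end{proof}

We now attach each cell of volume less than $V^{-2}$ to a cell of volume at least $c$ within distance $1$. Lemma \ref{poincare} survives, since the partition becomes coarser. The old and new chains can be coupled to agree for $CV$ steps, except with probability $O(1/V)$. As $T_K+L_K\le CV$, this affects neither the limit law nor the asymptotics of the means. So we assume $|S|\ge V^{-2}$ for every cell.

We have $\|(I-\Pi)U^{-j}f\|\le\|U^{-j}f-\check P^jf\|$ and $\|U^{-1}f-\check Pf\|^2=\|f\|^2-\|\check Pf\|^2$. Telescoping in Lemma \ref{poincare} therefore gives
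\begin{equation}\label{energy}
\mathcal D(f)\le C(\|f\|^2-\|\check P^Jf\|^2),
\end{equation}
and likewise for $P$. For $x$ in a lifted cell $S$, let $p_t(x,\cdot)=\check P^t(1_S/|S|)$ be the density on $\R^r$ of $Y_t$ given $\xi_0=S$. Put $g_t(x)=t^{-r/2}e^{-c|x|^2/t}$, where $c$ may decrease from line to line.

\begin{lemma}\label{gauss}
The following bounds hold, and also hold for the reversed chain with drift $-K\alpha$:
\begin{align}
\|p_t(x,\cdot)\|^2&\le C(1+t)^{-r/2}+Ce^{-ct}/|S|&&(t\ge0),\label{nash}\\
p_t(x,x')&\le Cg_t(x'-x-tK\alpha)&&(t\ge\log^5K).\label{heat}
\end{align}
\end{lemma}

\begin{proof}
Splitting the Fourier integral at radius $\eta\le1$ gives $\|f\|^2\le C\eta^r\|f\|_{L^1}^2+C\eta^{-2}\mathcal D(f)$. By \eqref{energy}, the nonincreasing sequence $e_t=\|p_t(x,\cdot)\|^2$ then satisfies $e_t-e_{t+J}\ge ce_t\min(1,e_t)^{2/r}$. Since $e_0=1/|S|$, this proves \eqref{nash}.

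If $\psi$ has Lipschitz constant $\eta$, then $e^\psi\Pi e^{-\psi}$ has rank one on each cell, and has norm at most $e^{\eta^2D^2/2}$ by Hoeffding's lemma. Iterating with translates of $\psi$ and optimizing $\eta$, we get
\[
\|1_{G'}\check P^t1_G\|_{L^2\to L^2}\le\exp\bigl(-\operatorname{dist}(G+tK\alpha,G')^2/(2D^2t)\bigr).
\]
Let $I_t(R)$ be the $L^2$ norm of $p_t(x,\cdot)$ outside $B(x+tK\alpha,R)$. Suppose $t\ge\frac13\log^5K$ and $R\ge\sqrt t$. Put $t_i=\lfloor2^{-i}t\rfloor$ and $R_i=(1+2^{-i/4})R/2$. As long as $t_i\ge\log^2K$, the last bound and \eqref{nash} give
\[
I_{t_i}(R_i)\le I_{t_{i+1}}(R_{i+1})+Ct_i^{-r/4}\exp(-c2^{i/2}R^2/t).
\]
Once $t_i<\log^2K$ we have $R_i>D(t_i+1)$, so $I_{t_i}(R_i)=0$. Summing, $I_t(R)\le Ct^{-r/4}e^{-cR^2/t}$. For $R<\sqrt t$ this follows from \eqref{nash}. The same argument applies to the reversed chain.

Finally write $p_t(x,x')=\int p_s(x,u)p_{t-s}(u,x')\,du$ with $s=\lfloor t/2\rfloor$. Each $u$ is at distance at least $|x'-x-tK\alpha|/2$ from $x+sK\alpha$ or from $x'-(t-s)K\alpha$. The Cauchy--Schwarz inequality gives \eqref{heat}.
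\end{proof}

Next we specify the admissible $K$. Put $n=K^{2r/(r+2)}$ and $x_{q,k}=K(k-q\alpha)$, so that $\Lambda(n)=\{(q/n,x_{q,k}/\sqrt n)\}$. Let $\rho$ be the minimum of $1$ and the length of a shortest nonzero vector of $\Lambda(n)$, and put $m=\lceil n\rho^{-3r-2}\rceil$. By the Borel--Cantelli lemma, almost every $\alpha$ satisfies $q\operatorname{dist}(q\alpha,\Z^r)^r\ge c(\log2q)^{-2}$ for all $q\ge1$. Hence $\rho\ge1/\log K$. If $r=2$ we keep only those $K$ for which $\rho\ge(\log K)^{-1/20}$. They have logarithmic density one by (E). In all cases
\[
m=o(b).
\]

\begin{lemma}\label{lattice}
Let $u\ge m$, and let $H(t)$ be the sum of $g_t(x_{q,k})$ over all $(q,k)\ne0$ with $|q|\le2t$.
\begin{enumerate}
\item $\sum_{|q|\le2u}\sum_kg_u(x+x_{q,k})\le Cu/V$ for all $x\in\R^r$.
\item $H(t)\le Cu/V$ for $1\le t\le u$, and $\sum_{1\le2^i\le2u}H(2^i)\le Cu/V$.
\item $|k|^2/K^2+\operatorname{dist}(k\cdot\alpha,\Z)\ge c/m$ for $k\in\Z^r\setminus\{0\}$.
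\item If $(q,k)\ne0$ and $|q|+|x_{q,k}|\le C(t+1)$, then $t\ge K^{1/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Minkowski's second theorem, $\Lambda(n)$ has $r+1$ independent vectors of length $O(\rho^{-r})$. Put $s=t/n$, and consider the box $[-2s,2s]\times[-R\sqrt s,R\sqrt s]^r$ with $R\ge1$. If $t\ge n\rho^{-2r}$, any translate of it contains $O(R^rs^{1+r/2})$ lattice points. Since $t^{-r/2}s^{1+r/2}=t/V$, summing over integers $R$ with Gaussian weights gives (1), and gives $H(t)\le Ct/V$ for these $t$.

For any $t$, the box contains at most $C(1+s/\rho)(1+R\sqrt s/\rho)^r$ lattice points. It contains no nonzero one unless $s\ge c\rho^2/R^2$. So it contains $O((R/\rho)^{r+2}s^{1+r/2})$ nonzero points, and $H(t)\le C\rho^{-r-2}t/V$. Using this for $t<n\rho^{-2r}$ proves (2).

Nonzero vectors of the dual lattice have length at least $c\rho^r$. They are the vectors $(n(k\cdot\alpha+j),\sqrt n\,k/K)$ with $j\in\Z$, which gives (3). Finally (4) follows from $n\ge K$ and $\rho\ge1/\log K$.
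\end{proof}

Although the chain need not mix in time $b$, it does so after a shorter \emph{random} time. Let $m'=\lceil\sqrt{mb}\rceil$. A \emph{pause} is a sum of two independent uniform integers in $[m',2m')$, independent of the chain. Its length is $o(b)$.

\begin{lemma}\label{pause}
Uniformly in the initial cell, the law of the chain on $\T_K$ after a pause is within $o(1)$ of the stationary law in total variation.
\end{lemma}

\begin{proof}
Let $f\in L^2(\T_K)$ have mean zero and norm one, and put $\eta=\|f-\check Pf\|$. We claim $\eta\ge c/m$, and may assume $\eta$ small. By \eqref{energy}, $\mathcal D(f)\le C\eta$. So if $\mathcal F$ is the projection on the Fourier modes with $0<|k|\le C_1K\sqrt\eta$, then $\|\mathcal Ff\|\ge1/2$ for a suitable $C_1$.

For $h$ in the range of $\mathcal F$, the Sobolev inequality on balls of radius $D$ gives $\|(I-\Pi)h\|\le C\|\nabla h\|_{H^r}\le C\sqrt\eta\|h\|$. By duality $\|\mathcal F(I-\Pi)\|\le C\sqrt\eta$. Also $\|(I-\Pi)U^{-1}f\|^2=1-\|\check Pf\|^2\le2\eta$. From
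\[
f-U^{-1}f=(f-\check Pf)-(I-\Pi)U^{-1}f
\]
we obtain $\|(I-U^{-1})\mathcal Ff\|\le C\eta$. Hence some $k$ with $0<|k|\le C_1K\sqrt\eta$ has $\operatorname{dist}(k\cdot\alpha,\Z)\le C\eta$. Lemma \ref{lattice}(3) proves the claim.

Let $\mathcal A$ be the average of $\check P^t$ over $m'\le t<2m'$. As $\|(I-\check P)\mathcal A\|\le2/m'$, the norm of $\mathcal A$ on functions of mean zero is $O(m/m')$. By \eqref{heat} and Lemma \ref{lattice}(1), $\mathcal A(1_S/|S|)\le C/V$ on $\T_K$. Therefore $\|\mathcal A^2(1_S/|S|)-1/V\|_{L^1}\le Cm/m'=o(1)$.
\end{proof}

The logarithm for $r=2$ enters in the next lemma. Put $w_0=\lfloor K^{1/6}\rfloor$.

\begin{lemma}\label{meet}
\begin{enumerate}
\item Let $\xi$ have any initial law, and let $\xi'$ be an independent stationary chain. For $w\ge w_0$,
\[
\PP(\xi_s=\xi'_s\text{ for some }0\le s\le w)\le Cw/b^2.
\]
\item Let $\xi$ be stationary, let $I$ be an interval of at least $m$ integers, and let $u\ge m$. Then
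\[
\PP(\xi_s=\xi_{s+q}\text{ for some }s\in I,\ 0<|q|\le u)\le C|I|u/b^2.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The mean number of meetings up to time $2w$ is $O(w/V)$, which suffices for $r\ge3$. Let $r=2$. By \eqref{heat}, after $t\ge\log^5K$ steps from any cell, half of the mass lies in $O(t)$ cells. So two independent chains started in one cell meet at time $t$ with probability at least $c/t$. A first meeting is thus followed on average by at least $c\log K$ meetings within $w_0$ steps. The strong Markov property gives (1).

(2) By stationarity it suffices to treat $q>0$. Suppose the lifted chain has $\xi_{s+q}=\xi_s+Kk$ for some $0\le s\le w_0$. Then $|x_{q,k}|\le Cq$, so $q\ge K^{1/3}\ge w_0^2$ by Lemma \ref{lattice}(4). Moreover $Y_q$ lies within $Cw_0$ of $Y_0+Kk$. Given $Y_0,\dots,Y_{w_0}$, the density of $Y_q$ on that ball is at most $Cg_q(x_{q,k})$ by \eqref{heat}. This is $CVg_q(x_{q,k})$ times the density of an independent stationary start. By (1), the event has probability at most $CVg_q(x_{q,k})w_0/b^2$. Sum over $(q,k)$ using Lemma \ref{lattice}(2), and cover $I$ by $O(|I|/w_0)$ translates of $[0,w_0]$.
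\end{proof}

Fix $0<\epsilon\le1$ and put $\ell=\lfloor\epsilon b\rfloor$. Let $\xi^1,\xi^2,\dots$ be independent stationary chains. Let $F_{ij}$ be the event that the blocks $(\xi^i_s)_{0\le s<\ell}$ and $(\xi^j_t)_{0\le t<\ell}$ share a cell, and put $p=\PP(F_{12})$.

\begin{lemma}\label{blocks}
For $K$ large in terms of $\epsilon$, and with constants independent of $\epsilon$,
\[
c\epsilon^2\le p\le C\epsilon^2,\qquad\PP(F_{12}\cap F_{13})\le C\epsilon^4.
\]
If $r\ge3$, there is $\kappa\in(0,\infty)$ with $\limsup_K|p/\epsilon^2-\kappa^{-2}|\le C\epsilon^2$.
\end{lemma}

\begin{proof}
Summing Lemma \ref{meet}(1) over the lags $|t-s|<\ell$ gives $p\le C\epsilon^2$. For $F_{12}\cap F_{13}$, fix both lags and stop when $\xi^1$ first meets the shifted $\xi^2$. At that time $\xi^3$ is still stationary and independent. So a meeting with $\xi^2$, followed or accompanied by one with $\xi^3$, has probability at most $(C\ell/b^2)^2$. Sum over the two orders and the $O(\ell^2)$ pairs of lags.

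For the lower bound, let $N$ count the $(s,t)\in[0,\ell)^2$ with $\xi_s^1=\xi_t^2$. Let $\PP_S$ be the law of two independent two-sided chains with $\xi_0=\xi'_0=S$. Then
\[
\PP(\xi^1_s=\xi^2_t,\ \xi^1_{s+i}=\xi^2_{t+j})=\frac{\Sigma_{ij}}V,\qquad
\Sigma_{ij}:=\frac1V\sum_S|S|^2\,\PP_S(\xi_i=\xi'_j).
\]
There are $O(V)$ cells, so $\Sigma_{00}\ge c$ and $\EE N\ge c\ell^2/V$.

Lift both chains from the same copy of $S$. Split the event $\xi_i=\xi_j'$ according to the relation $\xi_i=\xi'_j+Kk$ between the lifts, and put $q=i-j$, $u=\max(|i|,|j|)$. By \eqref{nash} and $\sum_S|S|=V$, the case $(q,k)=0$ contributes at most $C(1+u)^{-r/2}$ to $\Sigma_{ij}$.

A case $(q,k)\ne0$ requires $u\ge K^{1/3}$, by Lemma \ref{lattice}(4). Say $u=|i|$. The deviation of $\xi'_j$ from $S+jK\alpha$ exceeds $R$ with probability at most $Ce^{-cR^2/u}$. This follows from \eqref{heat} if $|j|\ge\log^5K$, and from the bound on the steps otherwise. Conditioning on $\xi_j'$ and applying \eqref{heat} to $\xi_i$, we see that this case has probability at most $Cg_u(x_{q,k})$. For $u,q$ given there are $O(1)$ pairs $(i,j)$. So these cases contribute at most $C\sum_{u\le\ell}H(u)\le C\ell^2/V$ to $\sum_{|i|,|j|<\ell}\Sigma_{ij}$. Altogether
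\[
\EE N^2\le C\frac{\ell^2}V\Bigl(\frac{b^2}V+\frac{\ell^2}V\Bigr),\qquad
p\ge\frac{(\EE N)^2}{\EE N^2}\ge c\epsilon^2.
\]

Now let $r\ge3$. Let $N_h$ count those coincidences $(s,t)$ for which $\xi^1_{s+i}\ne\xi^2_{t+i}$ for all $1\le i\le h$. Then $\EE N_h=\kappa_{K,h}\ell^2/V$, where
\[
\kappa_{K,h}=\frac1V\sum_S|S|^2\,\PP_S(\xi_i\ne\xi_i'\text{ for }1\le i\le h).
\]
The preceding estimates give $\EE N_h(N_h-1)\le C\epsilon^2(h^{-1/2}+\epsilon^2)$. If $N>0=N_h$, some coincidence has $\max(s,t)\ge\ell-h$, and this has probability $O(h\ell/V)=o(1)$. Hence
\[
|p/\epsilon^2-\kappa_{K,h}|\le C(h^{-1/2}+\epsilon^2)+o(1).
\]

The number $\kappa_{K,h}$ is the average over $x\in\T_K$ of the bounded quantity $|S|\PP_S(\cdots)$, where $S$ is the cell of $x$. Up to $o(1)$ it can be computed with the original cells. Suppose $\omega^K(x_K)\to\omega$, with $\omega$ regular and all $\omega_j\ne0$. By \eqref{local}, the volumes of the cells and of the intersections involved in the first $h$ steps converge, and $|S|$ stays bounded below. Cells whose volume tends to zero are negligible, since $p_i(x_K,\cdot)\le1/|S|$. So the quantity converges to a limit depending only on $\omega$. By Lemma \ref{haar}, $\kappa_{K,h}$ has a limit $\kappa_h$. These limits decrease with $h$, and their infimum is positive because $p\ge c\epsilon^2$. We call it $\kappa^{-2}$.
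\end{proof}

We can now finish the proof. From the single chain $\xi$, starting at time $0$, take $M=\lceil\epsilon^{-5/4}\rceil$ consecutive blocks of length $\ell$ separated by independent pauses. By Lemma \ref{pause}, they can be coupled with $M$ independent stationary blocks, with error $o(1)$ as $K\to\infty$. Apply Lemma \ref{meet}(2) conditionally on the lengths of the pauses. In this stretch of the chain, a repetition involving a time in a pause has probability $o(1)$. A repetition inside some block has probability $O(M\epsilon^2)=O(\epsilon^{3/4})$.

Each $F_{ij}$ is independent of the family of events whose indices are disjoint from $\{i,j\}$. The Chen--Stein theorem \cite[Theorem 2]{AGG} then bounds the total variation distance between $(1_{F_{ij}})_{i<j\le M}$ and independent Poisson variables of mean $p$ by
\[
CM^3\bigl(p^2+\PP(F_{12}\cap F_{13})\bigr)\le C\epsilon^{1/4}.
\]
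Realize these variables as the numbers of points of a unit Poisson process on $\{0<s<t\}$ in the squares $\sqrt p\,((i-1,i]\times(j-1,j])$. The squares have side $\sqrt p\asymp\epsilon$ and reach height $M\sqrt p\asymp\epsilon^{-1/4}$. Thus, with probability tending to one as $K\to\infty$ and then $\epsilon\to0$, the point
\[
\frac{\sqrt p}{\ell}\,(T_K,T_K+L_K)
\]
is within $O(\epsilon)$ of the Poisson point with least $t$. That point has density $e^{-t^2/2}$ on $\{0<s<t\}$.

Let $\epsilon=\epsilon_K$ tend to zero slowly enough, and put $a_K=\ell/\sqrt p$. This proves convergence to \eqref{ray}. By Lemma \ref{blocks}, $cb\le a_K\le Cb$. If $r\ge3$ then $a_K\sim\kappa K^{r/2}$, so we may take equality.

Finally take $\epsilon=1$. From any cell, run a pause, a block, a pause and a block. This takes less than $3b$ steps, and by Lemmas \ref{pause} and \ref{blocks} it produces a repetition with probability at least $c$. Hence $\PP(T_K+L_K>3jb)\le(1-c)^j$ for all $j\ge1$, and the means converge. Each marginal of \eqref{ray} has mean $\frac12\int_0^\infty t^2e^{-t^2/2}\,dt=\sqrt{\pi/8}$.
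\qed

\begin{remark}
Two points are not settled here. For $r=2$ we have not shown that $a_K/(K\sqrt{\log K})$ converges. For $r=1$ we have proved convergence of laws but not of means. It would also be interesting to find a formula for the universal law $\int\mu_\Lambda\,d\Lambda$.
\end{remark}

\end{document}
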